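# Constrained Penalty-Based Bilevel Methods: Corrected Smoothness, Lazy Updates, and a Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods solve bilevel optimization (BLO) problems with first-order information. With lower-level constraints, their established cost for squared stationarity $\epsilon$ is $\tilde O(\epsilon^{-1.5})$ gradient evaluations. Jiang, Xiao, Chen and Chen state that the penalty function is smooth uniformly in the penalty parameter, and they deduce an $\tilde O(\epsilon^{-1})$ rate. This smoothness statement fails when the active set changes. We prove a replacement that remains valid across such changes, and we use it to design Lazy-PBGD. For constraints of rank $m$, this method needs
$$\tilde O\big(\min\{\sqrt m,\epsilon^{-0.5}\}\,\epsilon^{-1}\big)$$
gradient evaluations. The result covers every closed convex lower-level set in $\mathbb R^m$. It also covers nonlinear coupled constraints with at most $m$ nearly active inequalities, without strict complementarity. For general convex sets we prove a lower bound that matches this rate up to logarithms, jointly in $m$ and $\epsilon$. It holds for all randomized algorithms that make polynomially many projections.

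**Keywords:** Bilevel optimization · First-order methods · Oracle complexity

## 1 Introduction

BLO with a constrained lower level models tasks such as hyperparameter selection and network design. We study the problem
$$\min_{x\in\mathcal X} f(x,y_0(x)),\qquad y_0(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),\qquad \mathcal Y(x):=\{y\in\mathbb R^{d_y}:c(x,y)\in\mathcal K\}.\tag{1}$$
The sets $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal K$ are nonempty, closed and convex. The lower-level (LL) objective $g$ is strongly convex in $y$. Taking $c(x,y)=y$ gives an uncoupled constraint set, and taking $\mathcal K=\mathbb R_-^{d_c}$ gives coupled inequalities.

The objective in (1) is generally nonsmooth. Penalty-based gradient descent (PBGD) therefore works with
$$F_\gamma(x):=\gamma\big(v_{1/\gamma}(x)-v_0(x)\big),\qquad v_\sigma(x):=\min_{y\in\mathcal Y(x)}\ \sigma f(x,y)+g(x,y).\tag{2}$$
As in [1], the goal is a point where the squared generalized gradient of $F_\gamma$ is at most $\epsilon$. The standard penalty is $\gamma=\Theta(\epsilon^{-0.5})$. Since $F_\gamma$ is $O(\gamma)$-smooth, gradient descent reaches this goal with $O(\epsilon^{-1.5})$ LL solves.

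The main theorem of [1] asserts that $F_\gamma$ is $O(1)$-smooth for every closed convex uncoupled set. This would reduce the count to $O(\epsilon^{-1})$, but a one-dimensional example contradicts the assertion (Sec. 3.1). We determine what part of the smoothness survives and what the true evaluation complexity is.

### 1.1 Main contributions

**C1) A smoothness theorem that allows active-set changes.** On a ball of radius $r$, two fixed matrices and the set $\mathcal K$ predict the change of $\nabla F_\gamma$ along a step $s$, with error $O(\gamma r\|s\|)$ (Theorem 1). At $r=1/\gamma$ the modulus is $O(1)$.

**C2) An algorithm with square-root dependence on the constraints.** Lazy-PBGD needs $\tilde O(\epsilon^{-1}\Gamma(m))$ first-order evaluations (Theorem 2), where
$$\Gamma(m):=\min\big\{\gamma,\ 1+(m\gamma)^{1/2}\epsilon^{1/4}\big\}.\tag{3}$$
For $\gamma=\epsilon^{-0.5}$ and fixed $m$, this is the rate sought in [1]. For nonlinear coupled constraints, it also improves the total cost $O(\epsilon^{-2})$ stated there and removes strict complementarity.

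**C3) A matching lower bound.** Let $4\le\gamma\le\epsilon^{-0.5}$. For convex sets in $\mathbb R^m$, every randomized algorithm with a budget of $N$ projections needs $\Omega(\epsilon^{-1}\Gamma(m/\log N))$ evaluations (Theorem 3). In particular, no method with polynomially many projections has a dimension-free $\tilde O(\epsilon^{-1})$ rate at the standard penalty.

| Method | LL constraints | Evaluations |
|---|---|---|
| V-PBGD [2], Kwon et al. [3] | uncoupled convex set | $\tilde O(\epsilon^{-1.5})$ |
| BLOCC [4] | coupled | $\tilde O(\epsilon^{-2.5})$; $\tilde O(\epsilon^{-1.5})$ if affine in $y$ |
| SFLCB [5] | coupled linear | $O(\epsilon^{-1.5})$ |
| ALT-PBGD [1] | uncoupled convex set | $\tilde O(\epsilon^{-1})$ claimed; see Sec. 3.1 |
| PBGD-BLOCC [1] | coupled, strictly complementary | $O(\epsilon^{-2})$; $\tilde O(\epsilon^{-1})$ if affine in $y$ |
| **Lazy-PBGD** | convex set or coupled, rank $m$ | $\tilde O(\min\{\sqrt m,\epsilon^{-0.5}\}\epsilon^{-1})$ |
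| **Lower bound** | convex set in $\mathbb R^m$ | $\tilde\Omega(\min\{\sqrt m,\epsilon^{-0.5}\}\epsilon^{-1})$ |

*Table 1. Cost of squared stationarity $\epsilon$ at $\gamma=\epsilon^{-0.5}$. The coupled results assume a constraint qualification. Like [1], we also assume a Lipschitz LL Hessian.*

### 1.2 Prior art

**Penalty methods.** Without LL constraints, Chen, Ma and Zhang [6] proved that $F_\gamma$ is $O(1)$-smooth and obtained the rate $\tilde O(\epsilon^{-1})$. With constraints, [2–5] reach the exponent $1.5$, and [5] asks whether the unconstrained rate is attainable. Other works use different targets, such as Goldstein stationarity [7] or KKT points of a relaxed problem [8].

**Sensitivity and lazy updates.** Our predictor linearizes the KKT system while keeping its normal cone. This idea is due to Robinson [9], and it is used with inexact Jacobians for path following in [10]. Reusing a Hessian to gain a square root of the dimension is due to Doikov, Chayti and Jaggi [11]. There are a finite-difference version [12] and a version for unconstrained BLO [13]. Those analyses concern objectives with a Lipschitz Hessian, whereas our $F_\gamma$ need not be twice differentiable. Counting two oracles separately follows gradient sliding [14].

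**Lower bounds.** We build on the randomly rotated chains of Carmon et al. [15] and on the idea of splitting a chain between oracles [16]. The new difficulty is to run a chain much longer than $m$ through a set in $\mathbb R^m$, so that every link costs a gradient evaluation even when projections are plentiful.

### 1.3 Notations

Norms are Euclidean or the induced operator norms. We write $N_{\mathcal K}$ for the normal cone and $\operatorname{Proj}^{W}_{\mathcal K}$ for projection in the norm $(u^\top Wu)^{1/2}$. Throughout, $\epsilon\in(0,1]$ and $\delta:=\sqrt\epsilon$. The number $\Delta\ge1$ bounds $F_\gamma(x_0)-\inf_{\mathcal X}F_\gamma$.

The generalized gradient is
$$G_{F_\gamma,\mathcal X}(x):=\eta^{-1}\big(x-\operatorname{Proj}_{\mathcal X}(x-\eta\nabla F_\gamma(x))\big).$$
Its norm is nonincreasing in $\eta$, so a guarantee for one $\eta$ holds for all larger ones.

One *evaluation* returns the values and first derivatives of $f,g,c$ at one point. Projections are counted separately. The notation $\tilde O$ hides logarithms of $m,\gamma,\Delta,1/\epsilon$ and of the distance from the initial LL guess to $y_0(x_0)$.

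## 2 Preliminaries of the Penalty Reformulation

**Assumption 1 (Objectives).** The following hold on $\mathbb R^{d_x}\times\mathbb R^{d_y}$.

1. $f$ is $l_{f,1}$-smooth, and it is $l_{f,0}$-Lipschitz in $y$.
2. $g$ is $C^2$ and $l_{g,1}$-smooth, and it is $\mu_g$-strongly convex in $y$.
3. $\nabla^2g$ is $l_{g,2}$-Lipschitz in $y$.

These are hypotheses of [1, Theorem 1], imposed here on the whole space. We do not need the condition on $\nabla^2f$ used there.

We always take $\gamma\ge\max\{1,2l_{f,1}/\mu_g\}$. Then $g_\sigma:=\sigma f+g$ is $(\mu_g/2)$-strongly convex in $y$ for $\sigma\in[0,1/\gamma]$. Let $y_\sigma(x)$ be its minimizer on $\mathcal Y(x)$.

**Assumption 2 (Constraints of rank $m\ge1$).** One of the following holds.

**(A)** The set $\mathcal K\subseteq\mathbb R^m$ is an arbitrary nonempty closed convex set, and $c(x,y)=Ay+A'x$ with $AA^\top=I$ and $\|A'\|\le l_{c,0}$.

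**(B)** The set is $\mathcal K=\mathbb R^{d_c}_-$, each $c_i$ is convex in $y$, and $D^2c$ is bounded by $l_{c,1}$ and $l_{c,2}$-Lipschitz. There are $\tau,\nu,B_\lambda>0$ such that, for all $(\sigma,x)\in[0,1/\gamma]\times\mathcal X$, the set $\mathcal Y(x)$ is nonempty and the following hold at $(x,y_\sigma(x))$:

- at most $m$ indices satisfy $c_i\ge-\tau$;
- the corresponding rows of $D_yc$ are independent, with singular values at least $\nu$;
- $\|Dc\|\le l_{c,0}$, and the Lagrange multiplier has norm at most $B_\lambda$.

Case (A) with $A=I$, $A'=0$ and $m=d_y$ is the uncoupled setting of [1]. Case (B) is a uniform version of the linear independence constraint qualification (LICQ). Neither case requires strict complementarity. In Sections 2 and 3 and Appendix A, hidden constants depend only on the $l$'s, $\mu_g,\tau,\nu$ and $B_\lambda$.

Put $L_\sigma(x,y,\lambda):=g_\sigma(x,y)+\langle\lambda,c(x,y)\rangle$. The unique KKT pair $(y_\sigma(x),\lambda_\sigma(x))$ satisfies
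$$\nabla_yL_\sigma(x,y,\lambda)=0,\qquad \lambda\in N_{\mathcal K}(c(x,y)).\tag{4}$$
The next two facts are standard in kind (compare [4] and [17, Sec. 2.3]). Appendix A proves them with the uniform constants we need.

**Lemma 1.** *The map $(\sigma,x)\mapsto(y_\sigma(x),\lambda_\sigma(x))$ is $O(1)$-Lipschitz, and $\nabla v_\sigma(x)=\nabla_xL_\sigma(x,y_\sigma(x),\lambda_\sigma(x))$. Hence $F_\gamma$ is $l_\gamma$-smooth on $\mathcal X$ with $l_\gamma=O(\gamma)$.*

**Lemma 2.** *From an LL guess at distance $D$, a KKT pair can be computed to accuracy $\theta$ with $O(\log(2+(1+D)/\theta))$ evaluations and projections onto $\mathcal K$.*

## 3 Improved Complexity under Uncoupled and Coupled Constraints

We first examine the existing smoothness estimate. We then prove its replacement and turn that into an algorithm.

### 3.1 Existing work: the $O(1)$-smoothness estimate

**Example 1.** Let $f(x,y)=y$, $g(x,y)=\frac12(y-x)^2$, $\mathcal X=\mathbb R$ and $\mathcal Y=[0,\infty)$. All hypotheses of [1, Theorem 1] hold. Since $y_\sigma(x)=(x-\sigma)_+$,
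$$F_\gamma'(x)=\gamma\big(x_+-(x-1/\gamma)_+\big).$$
Thus $F_\gamma''=\gamma$ on $(0,1/\gamma)$, and the order of $l_\gamma$ in Lemma 1 is sharp.

The argument in [1] treats the critical cone as a Lipschitz function of the solution. That cone jumps when a constraint becomes active. The coupled result of [1] assumes strict complementarity at every $x$. Under LICQ, this prevents the coupled constraints from switching between active and inactive [18, Theorem 2.5].

### 3.2 Tighter smoothness estimate relative to a predictor

**Technical challenge.** By Example 1, a constant prediction of $\nabla F_\gamma$ can have error $\gamma\|s\|$ after a step $s$. A better predictor must reproduce active-set changes without evaluating $f$ or $g$.

Fix an *anchor* $\bar x\in\mathcal X$, and let $(\bar y,\bar\lambda)$ be its KKT pair for $\sigma=0$. In case (B), choose any index set $\mathcal I$ with
$$\{i:c_i(\bar x,\bar y)\ge-\tau/4\}\subseteq\mathcal I\subseteq\{i:c_i(\bar x,\bar y)\ge-\tau\}.$$
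By Lemma 1, the other constraints are inactive when $\sigma$ and $\|x-\bar x\|$ are below a small constant. In this neighborhood we drop them from $c$, $\lambda$ and $\mathcal K$.

At the anchor, let $c_x,c_y$ be the Jacobians of $c$, and let $H_{yx},H_{yy}$ be the Jacobians of $\nabla_yL_0$. Define
$$\bar M:=c_yH_{yy}^{-1}c_y^\top,\qquad \bar B:=c_x-c_yH_{yy}^{-1}H_{yx}.$$
Both matrices have at most $m$ rows. The eigenvalues of $\bar M$ lie between two positive constants, and $\|\bar B\|=O(1)$.

Call $(M,B)$ *$r$-accurate* if $M$ is symmetric and $\|M-\bar M\|+\|B-\bar B\|\le r$. For such a pair, put
$$\Lambda(z):=M^{-1}\big(z-\operatorname{Proj}^{M^{-1}}_{\mathcal K}(z)\big),\qquad z_\sigma(x):=c(x,y_\sigma(x))+M\lambda_\sigma(x).$$
Our predictor of $\nabla F_\gamma(x+s)$ is
$$Q_x(s):=\nabla F_\gamma(x)+\gamma B^\top\Big[\Lambda(z_{1/\gamma}(x)+Bs)-\lambda_{1/\gamma}(x)-\Lambda(z_0(x)+Bs)+\lambda_0(x)\Big].\tag{5}$$

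**Theorem 1 (Smoothness relative to the predictor).** *Under Assumptions 1 and 2, there are constants $r_0\in(0,1]$ and $C_1$ with the following property. Let $1/\gamma\le r\le r_0$, and let $(M,B)$ be $r$-accurate. Then all $x,x'\in\mathcal X$ within distance $r$ of $\bar x$ satisfy*
$$\|\nabla F_\gamma(x')-Q_x(x'-x)\|\le C_1\gamma r\,\|x'-x\|.$$

*Proof.* First, the Jacobian of $\nabla_yg$ is jointly Lipschitz. Indeed, after mollifying $g$, Assumption 1 bounds every third derivative that has a $y$-direction. By symmetry these are the second derivatives of $\nabla_yg$. The resulting Lipschitz bound passes to the limit.

Put $s=x'-x$ and fix $\sigma\in\{0,1/\gamma\}$. Let $\mathrm dy,\mathrm d\lambda,\mathrm dc$ be the increments of $y_\sigma$, $\lambda_\sigma$ and $c(\cdot,y_\sigma(\cdot))$ from $x$ to $x'$. By Lemma 1 they are $O(\|s\|)$, and both KKT triples lie within $O(r)$ of $(\bar x,\bar y,\bar\lambda)$. The increment of $\sigma\nabla f$ is $O(r\|s\|)$.

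Write $\approx$ for equality up to $O(r\|s\|)$. Integrating Jacobians along the segment between the two triples gives
$$0\approx H_{yx}s+H_{yy}\,\mathrm dy+c_y^\top\mathrm d\lambda,\qquad \mathrm dc\approx c_xs+c_y\,\mathrm dy.\tag{6}$$
Eliminating $\mathrm dy$ yields $\mathrm dc+M\,\mathrm d\lambda\approx Bs$. Equivalently, $z_\sigma(x')\approx z_\sigma(x)+Bs$.

The inclusion $\lambda\in N_{\mathcal K}(c)$ is the optimality condition for $c=\operatorname{Proj}_{\mathcal K}^{M^{-1}}(c+M\lambda)$. Hence $\lambda_\sigma(x')=\Lambda(z_\sigma(x'))$ exactly. For small $r_0$ the map $\Lambda$ is $O(1)$-Lipschitz, so
$$\mathrm d\lambda\approx\Lambda(z_\sigma(x)+Bs)-\lambda_\sigma(x).\tag{7}$$

Next let $E(x):=\nabla_xL_0(x,\bar y,\bar\lambda)$. On the same segment, the map $(x,y,\lambda)\mapsto\nabla_xL_0(x,y,\lambda)-E(x)$ has Jacobian $(0,H_{yx}^\top,c_x^\top)+O(r)$. Lemma 1 and (6) therefore give
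$$\nabla v_\sigma(x')-\nabla v_\sigma(x)\approx\Big[E(x')-E(x)-H_{yx}^\top H_{yy}^{-1}H_{yx}s\Big]+B^\top\mathrm d\lambda.$$
The bracket does not depend on $\sigma$. Subtract the relations for the two values of $\sigma$, multiply by $\gamma$, and insert (7). ∎

**Technical insight.** The bracket cancels just as it does in the unconstrained analysis [6]. The remaining large curvature passes through at most $m$ multipliers, and $\Lambda$ tracks them. The error is the product of two distances: the distance $r$ to the anchor and the distance $\|s\|$ to the last LL solve. The matrices can therefore be refreshed much less often than the LL solutions.

### 3.3 Lazy-PBGD: an improved PBGD method

**Lemma 3.** *For $1/\gamma\le r\le r_0$, a set $\mathcal I$ and an $r$-accurate pair can be computed with one LL solve and $\tilde O(m)$ further evaluations.*

*Proof.* Compute $(\tilde y,\tilde\lambda)$ within a small distance $\theta$ of $(\bar y,\bar\lambda)$. In case (B), take $\mathcal I=\{i:c_i(\bar x,\tilde y)\ge-\tau/2\}$. One evaluation gives $c_x,c_y$ to accuracy $O(\theta)$. For a unit vector $u$,
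$$\theta^{-1}\big[\nabla_{(x,y)}L_0(\bar x,\tilde y+\theta u,\tilde\lambda)-\nabla_{(x,y)}L_0(\bar x,\tilde y,\tilde\lambda)\big]=(H_{yx}^\top u,\ H_{yy}u)+O(\theta).$$
By scaling, one evaluation gives both products for any $u$, with error $O(\theta\|u\|)$.

For each row $a^\top$ of $c_y$, run $u\leftarrow u-(H_{yy}u-a)/l$ from $u=0$, where $l=O(1)$ bounds $\|H_{yy}\|$. Each step contracts the error by $1-\mu_g/l$ and adds $O(\theta(1+\|u\|))$. After $O(\log(1/\theta))$ steps we know $H_{yy}^{-1}a$ and $H_{yx}^\top H_{yy}^{-1}a$ to accuracy $O(\theta)$.

The assembled matrices have error $O(\sqrt m\,\theta)$. Symmetrize $M$, and take $\theta$ to be a small multiple of $r/\sqrt m$. ∎

> **Algorithm 1: Lazy-PBGD**
>
> **Inputs:** $x_0\in\mathcal X$, $\ \eta=1/l_\gamma$, $\ r=\max\{1/\gamma,\sqrt{m\delta/\gamma}\}$, $\ \rho=\delta/(16C_1\gamma r)$.
>
> For $t=0,1,\dots$:
> 1. If $t=0$ or $\|x_t-\bar x\|>r$, set $\bar x=x_t$ and compute $\mathcal I,M,B$ by Lemma 3.
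> 2. If $\bar x$ was just reset or $\|x_t-\hat x\|>\rho$, set $\hat x=x_t$ and solve both LL problems at $\hat x$.
> 3. From the stored data, compute $q_t$ with $\|q_t-Q_{\hat x}(x_t-\hat x)\|\le\delta/16$.
> 4. Set $x_{t+1}=\operatorname{Proj}_{\mathcal X}(x_t-\eta q_t)$. If $\|x_{t+1}-x_t\|\le\eta\delta/2$, **output** $x_t$.
>
> If $r>r_0$, replace steps 1–3 by two LL solves at $x_t$ that give $\|q_t-\nabla F_\gamma(x_t)\|\le\delta/8$.

**Theorem 2 (Complexity of Lazy-PBGD).** *Under Assumptions 1 and 2, Algorithm 1 outputs $x$ with $\|G_{F_\gamma,\mathcal X}(x)\|^2\le\epsilon$. It uses*

- *$O(\Delta\epsilon^{-1}\Gamma(m))$ LL solves,*
- *$\tilde O(\Delta\epsilon^{-1}\Gamma(m))$ evaluations in total, and*
- *$\tilde O(\Delta\epsilon^{-1}\gamma)$ projections onto $\mathcal X$ and $\mathcal K$.*

*Proof.* **Accuracy.** Errors of size $\theta$ in the stored KKT pairs change (5) by $O(\gamma\theta)$. It suffices to take $\theta$ a small multiple of $\delta/\gamma$.

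Evaluating $\Lambda$ means minimizing a known quadratic with condition number $O(1)$ over $\mathcal K$. Projected gradient descent, started from the stored value of $c$, does this with $\tilde O(1)$ projections and no evaluation. So step 3 can be carried out.

Both $x_t$ and $\hat x$ lie within $r$ of $\bar x$, and $\|x_t-\hat x\|\le\rho$. Theorem 1 gives $\|q_t-\nabla F_\gamma(x_t)\|\le\delta/8$. By nonexpansiveness of the projection, the output satisfies $\|G_{F_\gamma,\mathcal X}(x_t)\|\le\delta/2+\delta/8$.

**Path length.** Let $s_t=x_{t+1}-x_t$. The projection inequality gives $\langle q_t,s_t\rangle\le-\|s_t\|^2/\eta$. At every nonterminal iteration, Lemma 1 then yields
$$F_\gamma(x_{t+1})-F_\gamma(x_t)\le-\frac{\|s_t\|^2}{2\eta}+\frac\delta8\|s_t\|\le-\frac\delta8\|s_t\|.$$
The path therefore has length at most $8\Delta/\delta$. Each nonterminal step is longer than $\eta\delta/2$, so there are $O(\gamma\Delta/\epsilon)$ iterations. The path bound and Lemmas 1 and 2 also show that each LL solve costs $\tilde O(1)$.

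**Counting.** Suppose $r\le r_0$. The anchor is set at most $1+8\Delta/(\delta r)=O(\Delta/(\delta r))$ times. The point $\hat x$ is reset at most $8\Delta/(\delta\rho)=O(\Delta\gamma r/\epsilon)$ further times. The number of evaluations is thus
$$\tilde O\Big(\frac{m\Delta}{\delta r}+\frac{\Delta\gamma r}{\epsilon}\Big).$$
Since $r^2\ge m\delta/\gamma$, the first term is at most the second. Also, $\gamma r=\max\{1,\sqrt{m\gamma\delta}\}\le\Gamma(m)$, because $r\le1$. The same count bounds the LL solves, without logarithms.

If $r>r_0$, there are two solves per iteration. In that case $\gamma<\gamma r/r_0$, so $\gamma=O(\Gamma(m))$. ∎

## 4 A Matching Lower Bound

We now take $\mathcal X=\mathbb R^{d_x}$, $x_0=0$, and an uncoupled set $\mathcal Y\subseteq\mathbb R^m$. An algorithm accesses $f,g$ through evaluations and $\mathcal Y$ through Euclidean projections, both at arbitrary points. Its output counts as its last evaluation.

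**Theorem 3 (Lower bound).** *There are absolute constants $\beta,l>0$ with the following property. Let $4\le\gamma\le\epsilon^{-0.5}$, $m\ge1$, $\Delta\ge1$ and $N\ge\Delta/\epsilon$, and let $d_x$ be large enough. Consider a randomized algorithm that makes at most $N$ projections and at most*
$$\beta\,\Delta\,\epsilon^{-1}\,\Gamma(m/\log N)$$
*evaluations. Then there is a problem on which its output satisfies $\|\nabla F_\gamma\|^2>\epsilon$ with probability at least $1/2$. This problem has $F_\gamma(0)-\inf F_\gamma\le\Delta$, and it satisfies Assumption 1 with $\mu_g=\frac12$, $l_{f,0}=l_{f,1}=1$ and $l_{g,1}=l_{g,2}=l$.*

In these problems $\nabla_yf$ is constant, so they satisfy every hypothesis of [1, Theorem 1].

The construction has $J$ blocks, each a chain of $T\approx m/\log N$ links. At each link, the set $\mathcal Y$ discloses a vector $v$. It discloses the next link only after being shown $O_jv$, where $O_j$ is a random rotation stored in $g$. Obtaining $O_jv$ costs an evaluation. A block ends before $O_j$ can be learned, and a slower chain stored in $f$ then switches to the next rotation.

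The symbols introduced below are local to this section and Appendix B. Hidden constants are absolute.

### 4.1 The hard function

We fix the following smooth functions. Their derivative bounds do not depend on the dimension.

- $q:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\ell(b):=1-q(4\|b\|)$ equals $1$ for $\|b\|\le\frac18$ and $0$ for $\|b\|\ge\frac14$.
- For $h\ge1$, define $\psi_h(0)=0$ and $\psi_h'(s)=q(2|s|)-q(s-h)$. Then $0\le\psi'_h\le1$ and $\psi_h\le2h$. Also, $\psi_h=0$ on $[-\frac14,\frac14]$, and $\psi_h'=1$ on $(-\infty,-\frac12]\cup[\frac12,h]$.
- $\zeta$ is radial and nonincreasing. It equals $1$ for $\|b\|\le2$ and $0$ for $\|b\|\ge10$, and $\|b\|\|\nabla\zeta(b)\|\le1$. Put $S(b):=\zeta(b)b$ and $S_R(b):=RS(b/R)$. Then $\|S\|\le10$ and $\|DS\|\le1$.
- $U$ is radial with bounded Hessian. It equals $\frac12\|b\|^2$ for $\|b\|\le2$ and has radial slope in $[2,3]$ elsewhere.

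For $\|u\|\le1$ and $\alpha\ge0$, we have
$$\|\nabla U(b)-DS(b)u+\alpha b\|\le\theta<1\quad\Longrightarrow\quad\|b-u\|\le\theta+2\alpha.\tag{8}$$
Indeed, the vector on the left has norm at least $1$ if $\|b\|>2$. Otherwise it equals $b-u+\alpha b$.

To select the first unfinished link of a chain, we use
$$\chi_k(s):=(1-q(s_k))\prod_{i<k}q(s_i).$$

**Lemma 4.** *In every dimension, $\sum_k\chi_k\le1$, $\ \sum_k|D\chi_k[h]|=O(\|h\|)$, and $\sum_k|D^2\chi_k[h,h]|=O(\|h\|^2)$.*

The proof is in Appendix B.

Let $T\ge5$ and $J\ge1$ be integers, let $0<r\le1/80$, and let $K$ be a large absolute constant. Put $R=K^4\sqrt T$ and $R'=K^{12}T\sqrt J$. Block $j\in\{1,\dots,J\}$ has the following data:

- orthonormal vectors $e_{j1},\dots,e_{jT}\in\mathbb R^n$, with sum $\bar e_j$;
- unit vectors $v_{j1},\dots,v_{jT}\in\mathbb R^n$, an orthogonal matrix $O_j$, and $u_{jk}:=O_jv_{jk}$;
- unit vectors $\kappa_j\in\mathbb R^n$ and $a_j\in\mathbb R^d$.

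The $\kappa_j$ have pairwise distances at least $1$, and the $a_j$ are orthonormal.

The variables are $z,b,t\in\mathbb R^n$ and $w\in\mathbb R^d$. Here $z$ carries the inner chain, $b$ presents the vector $u_{jk}$, $t$ selects the block, and $w$ carries the outer chain. Put
$$\ell_j(t):=\ell(t/T-\kappa_j),\qquad \omega(z,b):=\big(1-\|(z,b)\|^2/R^2\big)_+^3,\qquad w_j:=\langle a_j,S_{R'}(w)\rangle.$$
The functions $\ell_j$ have disjoint supports. Within block $j$, write $z_k=\langle e_{jk},z\rangle$. For $p\in\mathbb R^n$, define
$$V_j(z,b,p):=K^6T+K\sum_k\psi_1(z_k)-U(b)+\sum_k\chi_k(z_1,\dots,z_T)\Big[\langle p,v_{jk}\rangle+\tfrac1K\ell(b-u_{jk})\sin z_k\Big].$$

The next three functions will be stored in $\mathcal Y$, $g$ and $f$, respectively:
$$\Psi(z,b,t,p):=-\omega(z,b)\,\ell(p/T)\sum_j\ell_j(t)\,V_j\big(z,b,\zeta(b)S(p)/r\big),$$
$$P(b,t):=r\sum_j\ell_j(t)\,O_j^\top S_T(b),$$
$$\begin{aligned}\Phi_0(z,b,t,w):={}&\frac{\|(z,b)\|^2}{2K^2\sqrt T}+\frac{\|w\|^2}{2K^3T}+K^7T\,U(t/T)-K^8\sqrt T\sum_j\psi_{\sqrt T}\Big(\frac{w_j}{\sqrt T}\Big)\\&-\sum_j\chi_j\Big(\frac{w_1}T,\dots,\frac{w_J}T\Big)\Big[K^7T\langle S(t/T),\kappa_j\rangle+\frac{\sqrt T}{K^2}\,q\Big(\frac{\langle\bar e_j,S_R(z)\rangle}T\Big)\sin\frac{w_j}{\sqrt T}\Big].\end{aligned}$$

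The hard function is $\Phi:=\Phi_0+\Psi(z,b,t,P(b,t))$. We have $\|P\|\le T/8$ everywhere. On the support of $\zeta$, we also have $S_T(b)=b$ and $\|P\|\le2$. Hence
$$\Phi=\Phi_0-\omega\sum_j\ell_j(t)\,V_j\big(z,b,\ell_j(t)O_j^\top S(b)\big).\tag{9}$$

**Lemma 5.** *If $K$ is large enough, then $\|\nabla\Phi\|\le K^{-3}$ implies $w_J>T$.*

*Proof.* In this proof, hidden constants do not depend on $K$. Let $\|(z,b)\|\le R$ and $\lambda\in[0,1]$. By Lemma 4, the function $V=V_j(z,b,\lambda O_j^\top S(b))$ satisfies
$$|V-K^6T|=O(K^5T),\qquad\|\nabla_{(z,b)}V\|=O(K\sqrt T),\qquad|\partial_\lambda V|=O(1).\tag{10}$$
Fix a point with $\|\nabla\Phi\|\le K^{-3}$.

*Step 1: the outer chain.* The terms other than $\|w\|^2/(2K^3T)$ have $w$-gradient of norm at most $2K^8\sqrt J$. Hence $\|w\|\le R'$, and $S_{R'}$ is the identity near $w$. By Lemma 4,
$$\langle\nabla_w\Phi,a_j\rangle=\frac{w_j}{K^3T}-K^8\psi'_{\sqrt T}(w_j/\sqrt T)+O(K^7).$$
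This is less than $-1$ if $w_j\le-\sqrt T/2$ or $\sqrt T/2\le w_j\le T$. So every index has either $w_j>T$ or $|w_j|<\sqrt T/2$.

Suppose some index is of the second kind, and let $j$ be the first one. We derive a contradiction. Near our point, the outer selector $\chi_j$ equals $1$ and the other outer selectors vanish.

*Step 2: block $j$ is selected.* By (9) and (10),
$$\nabla_t\Phi=K^7\big[\nabla U(t/T)-DS(t/T)\kappa_j\big]+O(K^6).$$
Then (8) gives $\|t/T-\kappa_j\|=O(1/K)<\frac18$. Locally, therefore, $\Phi=\Phi_0-\omega V$ with $V=V_j(z,b,O_j^\top S(b))$.

*Step 3: the cutoff $\omega$ is not small.* Let $\varrho=\|(z,b)\|^2/R^2$. If $\varrho\ge\frac12$, then (10) gives
$$\langle(z,b),\nabla(-\omega V)\rangle=(1-\varrho)_+^2\big[6\varrho V-(1-\varrho)\langle(z,b),\nabla V\rangle\big]\ge0.$$
In that case the first term of $\Phi_0$ has radial slope at least $K^2/\sqrt2$. The rest of $\Phi_0$ has $(z,b)$-gradient $O(K^{-2})$. This contradicts the bound on $\nabla\Phi$.

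So $\varrho<\frac12$, $\omega\ge\frac18$ and $S_R(z)=z$. Dividing $\nabla_{(z,b)}\Phi$ by $\omega$ gives
$$\nabla V=\alpha\,(z,b)+O(K^{-2}),\qquad 0\le\alpha:=\frac1\omega\Big[\frac{6(1-\varrho)^2V}{R^2}+\frac1{K^2\sqrt T}\Big]=O(K^{-2}).\tag{11}$$

*Step 4: the inner chain is finished.* Whenever $z_k\le1$, (11) gives
$$\langle\nabla_zV,e_{jk}\rangle\le O(K^{-2}).\tag{12}$$
The left side equals $K\psi_1'(z_k)+O(1)$. So every $k$ has either $z_k>1$ or $|z_k|<\frac12$.

Suppose that $k$ is the first index of the second kind. Locally, the last sum in $V$ equals
$$\langle S(b),u_{jk}\rangle+K^{-1}\ell(b-u_{jk})\sin z_k.$$
The $b$-part of (11), together with (8), gives $\|b-u_{jk}\|=O(1/K)<\frac18$. Then $\langle\nabla_zV,e_{jk}\rangle\ge K^{-1}\cos\frac12$, which contradicts (12). Hence $z_k>1$ for all $k$.

*Step 5: the outer chain must move.* Now $q(\langle\bar e_j,z\rangle/T)=1$. Therefore
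$$\langle\nabla_w\Phi,a_j\rangle\le K^{-3}-K^{-2}\cos\tfrac12<-K^{-3},$$
which is the required contradiction. ∎

From now on $K$ is fixed and absorbed into the constants. We record some derivative bounds.

Each bracket in $\Phi_0$ has value $O(T)$, gradient $O(1)$ and Hessian $O(T^{-1/2})$. Composition with $S_{R'}$ adds $O(\sqrt J/R')$ to the Hessian of $\Phi_0$. Lemma 4, the bound $\psi_h\le2h$ and (10) give
$$\|\nabla^2\Phi_0\|=O(T^{-1/2}),\qquad \Phi(0)=0,\qquad\inf\Phi\ge-O(JT).\tag{13}$$

The cutoffs multiplying $V_j$ in $\Psi$ have gradient $O(T^{-1/2})$ and Hessian $O(T^{-1})$. So $\Psi$ is $C^2$, is supported in a ball of radius $O(T)$ about the origin, and satisfies
$$|\Psi|=O(T+1/r),\qquad\|\nabla\Psi\|=O(\sqrt T+1/r),\qquad\|\nabla^2\Psi\|=O(1/r).\tag{14}$$
These properties of $\Psi$ persist if some blocks are deleted or some $e_{jk}$ are replaced by $0$.

### 4.2 Realizing the hard function as a penalty function

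The next lemma stores a function in the boundary of a convex set. Its proof is in Appendix B.

**Lemma 6.** *There is an absolute $\beta_0>0$ with the following property. Let $\Pi$ be $C^2$ and supported in the unit ball, with $\|\nabla^2\Pi\|\le\beta_0$. Then $\Xi(\xi):=\xi/2-\nabla\Pi(\xi)$ is a diffeomorphism. Define*
$$\pi(\Xi(\xi)):=\Pi(\xi)-\|\nabla\Pi(\xi)\|^2,\qquad \mathcal Y_\Pi:=\Big\{(y',y''):y''\ge\sqrt{1+\|y'\|^2+2\pi(y')}\Big\}.$$
*The set $\mathcal Y_\Pi$ is closed and convex. Its nearest point to $(\xi,0)$ has $y'=\Xi(\xi)$, and*
$$\tfrac12\operatorname{dist}^2\big((\xi,0),\mathcal Y_\Pi\big)=\tfrac12+\tfrac14\|\xi\|^2+\Pi(\xi).$$

**Parameters.** Choose large absolute constants $K_1$ and $T_0$, then a small $\beta_2$, and finally a small $\beta_1$. Set
$$T=\Big\lfloor\beta_1\min\Big\{\frac m{\log N},\frac\gamma\delta\Big\}\Big\rfloor,\quad r=\sqrt{\frac{K_1\delta T}\gamma},\quad s=\frac rT,\quad J=\Big\lfloor\frac{\beta_2\Delta}{\delta r}\Big\rfloor,\quad n=\Big\lfloor\frac{m-2}4\Big\rfloor.\tag{15}$$
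Assume for now that $T\ge T_0$. Since $\gamma\delta\le1$, we have
$$\delta\le r\le\sqrt{K_1\beta_1},\qquad 1\le J\le N,\qquad T\le N,\qquad n/T\ge(\log N)/(5\beta_1).\tag{16}$$

**The set.** For $\xi=(\xi',\xi'')\in\mathbb R^{4n}\times\mathbb R$, put
$$\Pi(\xi):=\gamma^{-1}K^3\delta s\,\ell(\gamma\xi''-1)\,\Psi(\xi'/s).$$
By (14),
$$\|\nabla^2\Pi\|=O\Big(\frac{\delta T}{\gamma r^2}+\delta\sqrt T+\frac\delta r+\gamma\delta\Big(r+\frac1T\Big)\Big)=O\big(K_1^{-1}+r+T^{-1/2}\big)\le\beta_0.$$
The support of $\Pi$ has radius at most $O(r)+5/(4\gamma)\le1$. We take $\mathcal Y=\mathcal Y_\Pi\subseteq\mathbb R^{4n+2}$. Any remaining coordinates of $\mathbb R^m$ are unconstrained and enter $g$ only through half their squared norm. We omit them.

**The objectives.** Write $x=s\,(z,b,t,w)$ and $y=(y_z,y_b,y_t,y_p,y_*,y'')$, where $y_*$ and $y''$ are scalars. Define
$$f(x,y):=K^3\delta s\,\Phi_0(x/s)-y_*,\qquad g(x,y):=\tfrac12\|y-s(z,b,t,0,0,0)\|^2-\langle S(y_p),sP(b,t)\rangle.$$

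**Lemma 7.** *This problem satisfies Assumption 1 with the constants in Theorem 3. Moreover,*
$$F_\gamma(x)=K^3\delta s\,\Phi(x/s)-\frac1{4\gamma},\qquad F_\gamma(0)-\inf F_\gamma\le\Delta.$$

*Proof.* We have $\|\nabla_yf\|=1$. By (13), $\|\nabla^2f\|=O(\delta\sqrt T/r)=O(K_1^{-1/2})\le1$.

In the coordinates $x_b=sb$ and $x_t=st$,
$$sP=r^2\sum_j\ell(x_t/r-\kappa_j)\,O_j^\top S(x_b/r).$$
Its derivatives of order $0,1,2$ are $O(r^2)$, $O(r)$ and $O(1)$. Hence $\nabla^2g$ is bounded and Lipschitz in $y$, and $\nabla^2_{yy}g\succeq(1-O(r^2))I\succeq\frac12I$.

For $\sigma\in\{0,1/\gamma\}$, put $\xi_\sigma=(s(z,b,t,P),\sigma)$. Where $\|y_p\|<2$,
$$g_\sigma(x,y)=\tfrac12\|y-(\xi_\sigma,0)\|^2+\sigma K^3\delta s\,\Phi_0-\tfrac12\|sP\|^2-\tfrac12\sigma^2.$$
The nearest point of $\mathcal Y$ to $(\xi_\sigma,0)$ has $\|y_p\|=O(r^2+\beta_0)<2$. It is therefore a local minimizer of $g_\sigma$ on $\mathcal Y$, and by convexity a global one. Lemma 6 gives
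$$v_\sigma(x)=\tfrac12+\tfrac14\|\xi_0\|^2-\tfrac12\|sP\|^2-\tfrac14\sigma^2+\Pi(\xi_\sigma)+\sigma K^3\delta s\,\Phi_0.$$
Here $\Pi(\xi_0)=0$ and $\gamma\Pi(\xi_{1/\gamma})=K^3\delta s\,\Psi(z,b,t,P)$. The formula for $F_\gamma$ follows from (2).

By (13), the gap is $O(\delta sJT)=O(\beta_2\Delta)\le\Delta$. ∎

By Lemmas 5 and 7, every point with $\|\nabla F_\gamma\|^2\le\epsilon$ has $w_J>T$.

### 4.3 Proof of Theorem 3

We use two standard facts about a uniform unit vector $\xi\in\mathbb R^n$. For a fixed unit vector $a$, $\Pr(\langle\xi,a\rangle\ge\theta)\le e^{-n\theta^2/2}$. A $1$-Lipschitz function of $\xi$ exceeds its mean by $\theta$ with probability at most $2e^{-\Omega(n\theta^2)}$.

**The random problem.** Draw the frames $(e_{jk})_k$, the frame $(a_j)_j$, the vectors $v_{jk}$ and the matrices $O_j$ independently and uniformly. Independently of these, draw each $\kappa_j$ uniformly among the unit vectors at distance at least $1$ from its predecessors. By (16), the excluded set has measure at most $Je^{-n/8}\le\frac12$. So each $\kappa_j$ has conditional density at most $2$ with respect to the uniform law.

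Let $T'=\lceil T/(40K^4)^2\rceil$. We show that $JT'$ evaluations do not suffice.

**An idealized run.** Index the evaluations by pairs $(j,k)$ with $j\le J$ and $k\le T'$, in lexicographic order. *Stage* $(j,k)$ consists of that evaluation and the projections since the previous evaluation. At the start of the stage, we reveal:

- the algorithm's random seed, all data of the blocks before $j$, and $\kappa_j$;
- $e_{ji}$ and $u_{ji}$ for $i<k$, and $v_{ji}$ for $i\le k$;
- the products with $O_j$ and $O_j^\top$ used in earlier stages of block $j$.

During the stage, we answer according to a *truncated problem*. It is obtained by deleting the blocks after $j$ from $\Psi$ and $P$, and replacing $e_{ji}$ for $i\ge k$ and $a_{j'}$ for $j'\ge j$ by $0$. By (14), Lemma 6 still defines a convex set.

Since $q(0)=\sin0=0$, the truncated $\Psi$ and $\Phi_0$ depend only on revealed data. To evaluate the truncated $g$ and its gradient, we need in addition only the two products $O_j^\top S_T(b)$ and $O_jS(y_p)$.

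**Test points.** We attach a test point $(z,b,t,w)$ to each query. For an evaluation, it is $x/s$. For a projection with answer $(y',y'')$, compute $\xi=\Xi^{-1}(y')$ in the truncated problem, read $(z,b,t)$ from $\xi'/s$, and put $w=0$. All test points of a stage are determined by the data revealed at its start.

Call a test point *bad* if one of the following holds:

1. $\|t/T-\kappa_{j'}\|\le\frac14$ for some $j'>j$;
2. $|\langle e_{ji},S_R(z)\rangle|\ge\frac14$ for some $i\ge k$;
3. $\|b-u_{jk}\|\le\frac14$;
4. $|\langle a_{j'},S_{R'}(w)\rangle|\ge\frac14$ for some $j'\ge j$.

**If the test point is not bad, the answer is correct.** We check that the true and truncated functions agree near it.

Because 1 fails, the later blocks of $\Psi$ and $P$ vanish. For block $j$ of $\Psi$, either $\|z\|>R$ and $\omega$ vanishes, or $S_R(z)=z$. In the second case, the failure of 2 gives $\psi_1(z_i)=q(z_i)=0$ for $i\ge k$. The failure of 3 removes the term containing $u_{jk}$.

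For $\Phi_0$, the failure of 4 gives $\psi_{\sqrt T}(w_{j'}/\sqrt T)=q(w_{j'}/T)=0$ for $j'\ge j$. Moreover,
$$\langle\bar e_j,S_R(z)\rangle<10R\sqrt{T'-1}+T/4\le T/2,$$
so the $j$-th sine term vanishes.

This settles evaluations. For a projection, the true and truncated $\Pi$ agree near $\xi$. The two convex sets then agree near the returned point. That point is a locally nearest point of the true set, so it is the true projection.

**Bad test points are unlikely.** Fix a test point and condition on the revealed data.

Event 1 has probability at most $2Je^{-\Omega(n)}$.

Each unrevealed $e_{ji}$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Since $\|S_R(z)\|=O(\sqrt T)$, event 2 has probability at most $2Te^{-\Omega(n/T)}$. In the same way, the probability of event 4 tends to zero as $d\to\infty$, uniformly in the test point.

For event 3, each revealed product fixes the image or preimage of one vector under $O_j$. That vector is determined by earlier information and by variables independent of $O_j$. By induction and invariance of Haar measure, the revealed data determine $O_j$ on a subspace $\mathcal Q$ of dimension at most $3T\le n/8$. Conditionally, $O_j$ is a uniform isometry from $\mathcal Q^\perp$ to $(O_j\mathcal Q)^\perp$.

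The vector $v_{jk}$ is drawn independently of $\mathcal Q$. So its component in $\mathcal Q^\perp$ has norm at least $\frac12$, except with probability $2e^{-\Omega(n)}$. When this holds, the component of $u_{jk}$ in $(O_j\mathcal Q)^\perp$ is conditionally uniform on a sphere of radius at least $\frac12$. A ball of radius $\frac14$ covers a fraction $e^{-\Omega(n)}$ of that sphere. Thus event 3 has overall probability $O(e^{-\Omega(n)})$.

There are at most $N+JT'\le2N^2$ test points. By (16), the probability that any of them is bad is at most
$$O(N^3)\,N^{-\Omega(1/\beta_1)}+o_{d\to\infty}(1)\le\tfrac12,$$
once $\beta_1$ is small and $d$ is large.

**Conclusion.** With probability at least $\frac12$, the true and idealized runs coincide and the output has $|w_J|<\frac14$. Then $\|\nabla F_\gamma\|^2>\epsilon$ at the output. By averaging, the same failure probability holds for some fixed problem. By (15),
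$$JT'=\Omega\Big(\frac{\Delta T}{\delta r}\Big)=\Omega\Big(\frac\Delta\epsilon\sqrt{T\gamma\delta}\Big)=\Omega\Big(\frac\Delta\epsilon\min\Big\{\gamma,\sqrt{\frac{m\gamma\delta}{\log N}}\Big\}\Big).$$

It remains to treat the cases where $T<T_0$ or the last minimum is below $1$. In both, $\Gamma(m/\log N)=O(1)$. Here we use [15, Theorem 2 with $p=1$]. It states that, in sufficiently high dimension, every randomized algorithm needs $\Omega(\Delta/\delta^2)$ queries on some $1$-smooth function $h$ with $h(0)-\inf h\le\Delta$ to reach $\|\nabla h\|\le\delta$ with probability $\frac12$. Taking $f=h(x)$, $g=\frac12\|y\|^2$ and $\mathcal Y=\mathbb R^m$ gives $F_\gamma=h$. ∎

## 5 Conclusions

The penalty function of a constrained bilevel problem can have curvature of order $\gamma$, but the constraints and two rarely updated matrices predict that curvature. At $\gamma=\epsilon^{-0.5}$, with a polynomial projection budget large enough to run Lazy-PBGD, the evaluation complexity over convex sets in $\mathbb R^m$ is
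$$\tilde\Theta\big(\Delta\min\{\sqrt m,\epsilon^{-0.5}\}\,\epsilon^{-1}\big).$$
The upper bound also holds for nonlinear coupled constraints under uniform LICQ.

The results have two limitations. First, the savings concern evaluations and LL solves. Lazy-PBGD still takes $O(\Delta\epsilon^{-1.5})$ steps, each with $\tilde O(1)$ projections and $\tilde O(md_x+m^2)$ arithmetic for the predictor. Second, the lower bound uses a curved set that is known only through projections. We do not prove that $\sqrt m$ is necessary for an explicitly given polyhedron or in case (B).

## References

1. L. Jiang, Q. Xiao, L. Chen, T. Chen. Efficient penalty-based bilevel methods: improved analysis, novel updates, and flatness condition. arXiv:2511.16796, 2025.
2. H. Shen, Q. Xiao, T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185, 2023.
3. J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753, 2023.
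4. L. Jiang, Q. Xiao, V. M. Tenorio, F. Real-Rojas, A. G. Marques, T. Chen. A primal-dual-assisted penalty approach to bilevel optimization with coupled constraints. arXiv:2406.10148, 2024.
5. W. Shen, J. Zhang, M. Huang, C. Shen. A single-loop first-order algorithm for linearly constrained bilevel optimization. arXiv:2510.24710, 2025.
6. L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853, 2023.
7. G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. NeurIPS, 2024.
8. J. H. Alcantara, M. Inoue, A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.
9. S. M. Robinson. Strongly regular generalized equations. Math. Oper. Res. 5, 1980.
10. Q. Tran Dinh, C. Savorgnan, M. Diehl. Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization. arXiv:1109.2800, 2011.
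11. N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
12. N. Doikov, G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. Preprint, 2023.
13. S. Yang, C. Liu, L. Chen, J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
14. G. Lan. Gradient sliding for composite optimization. Math. Program. 159, 2016.
15. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
16. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
17. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
18. X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

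## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $(y,\lambda)$ and $(y',\lambda')$ be the KKT pairs at $(\sigma,x)$ and $(\sigma',x')$. Suppose that $h:=|\sigma-\sigma'|+\|x-x'\|\le1$. Each primal point minimizes its strongly convex Lagrangian, so
$$\tfrac{\mu_g}2\|y-y'\|^2\le L_\sigma(x,y',\lambda)-L_\sigma(x,y,\lambda)+L_{\sigma'}(x',y,\lambda')-L_{\sigma'}(x',y',\lambda').$$
The objective terms on the right sum to $O(h\|y-y'\|)$. The constraint terms sum to
$$\begin{aligned}&\langle\lambda-\lambda',c(x',y')-c(x,y)\rangle+\langle\lambda-\lambda',c(x,y')-c(x',y')\rangle\\&\qquad+\langle\lambda',c(x,y')-c(x,y)+c(x',y)-c(x',y')\rangle.\end{aligned}$$
The first of these is nonpositive, by monotonicity of $N_{\mathcal K}$. The second is $O(h\|\lambda-\lambda'\|)$. The third is zero in case (A) and $O(h\|y-y'\|)$ in case (B). Thus
$$\|y-y'\|^2\le O(h)\big(\|y-y'\|+\|\lambda-\lambda'\|\big).\tag{17}$$

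In case (B), the multipliers are bounded, so $\|y-y'\|=O(\sqrt h)$. For $h$ below a constant, both multipliers are then supported on $\{i:c_i(x,y)\ge-\tau\}$.

In either case, subtract the stationarity equations in (4) and use the singular value bound. This gives $\|\lambda-\lambda'\|=O(h+\|y-y'\|)$. With (17), both differences are $O(h)$. Subdividing segments extends this bound to all $h$.

Now take $\sigma'=\sigma$. The normal cone inequalities and the minimality of $y$ and $y'$ give
$$L_\sigma(x',y',\lambda)-L_\sigma(x,y',\lambda)\le v_\sigma(x')-v_\sigma(x)\le L_\sigma(x',y,\lambda')-L_\sigma(x,y,\lambda').$$
Both bounds equal $\langle\nabla_xL_\sigma(x,y,\lambda),x'-x\rangle+O(h^2)$. This proves the gradient formula, and the smoothness bound follows from (2). ∎

*Proof of Lemma 2.* Fix $(\sigma,x)$ and put $W(y)=g_\sigma(x,y)+\varphi(c(x,y))$. In case (A), $\varphi$ is the indicator of $\mathcal K$. In case (B), $\varphi(u)=B_\lambda\|u_+\|$.

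The point $y^*=y_\sigma(x)$ minimizes $W$. In case (B), this holds because $W\ge L_\sigma(x,\cdot,\lambda_\sigma(x))$, with equality at $y^*$.

Let $W_k$ be $W$ with $g_\sigma$ and $c$ linearized at $y^k$. For some $l=O(1)$,
$$W_k(y)+\tfrac{\mu_g}4\|y-y^k\|^2\le W(y)\le W_k(y)+\tfrac l2\|y-y^k\|^2.$$
In case (B), the left inequality uses convexity of each $c_i$ and monotonicity of $\varphi$.

Let $y^{k+1}$ minimize the right side. This step takes one evaluation. It is one projection onto $\mathcal K$ in case (A), and an explicit convex program in case (B). Strong convexity of the subproblem gives
$$W(y^{k+1})+\tfrac l2\|y^{k+1}-y^*\|^2\le W(y^*)+\big(\tfrac l2-\tfrac{\mu_g}4\big)\|y^k-y^*\|^2.$$
So $y^k$ converges linearly to $y^*$.

Finally, recover the multiplier by least squares from $\nabla_yL_\sigma(x,y^k,\lambda)=0$. In case (B), use only the rows with $c_i(x,y^k)\ge-\tau/2$. Once $\|y^k-y^*\|$ is below a constant, these rows include all active ones and have singular values at least $\nu/2$. The multiplier error is then $O(\|y^k-y^*\|)$. ∎

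## Appendix B. Proofs of Lemmas 4 and 6

*Proof of Lemma 4.* Consider independent trials with success probabilities $p_i=q(s_i)$. Then $\chi_k$ is the probability that the first failure occurs at $k$. Hence $\sum_k\chi_k\le1$.

Fix arbitrary signs and put $Z=\sum_k\pm\chi_k$. This function is multilinear in $p$. Conditioning on the trials gives
$$|\partial_{p_i}Z|\le2\prod_{l<i}p_l,\qquad|\partial_{p_i}\partial_{p_j}Z|\le2\prod_{l<j,\ l\ne i}p_l\quad(i<j).$$
Since $1-q$ is nonnegative and has bounded second derivative, $q'(s_i)^2=O(1-p_i)$. Therefore
$$\sum_i(\partial_{s_i}Z)^2\le O(1)\sum_i(1-p_i)\prod_{l<i}p_l=O(1),$$
$$\sum_{i<j}(\partial_{s_i}\partial_{s_j}Z)^2\le O(1)\sum_{i<j}(1-p_i)(1-p_j)\prod_{l<j,\ l\ne i}p_l=O(1).$$
The last sum is the probability of at least two failures.

The diagonal Hessian entries $q''(s_i)\,\partial_{p_i}Z$ are also bounded. So the gradient and Hessian of $Z$ have norm $O(1)$, uniformly in the signs. Choosing the signs of $D\chi_k[h]$ or of $D^2\chi_k[h,h]$ proves the lemma. ∎

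*Proof of Lemma 6.* The support condition gives $|\Pi|\le\beta_0$ and $\|\nabla\Pi\|\le\beta_0$. The map $\Xi$ is the gradient of the strongly convex $C^2$ function $\frac14\|\xi\|^2-\Pi(\xi)$, so it is a diffeomorphism. Moreover,
$$\pi(y')=\max_\xi\big\{\Pi(\xi)-\tfrac14\|\xi-2y'\|^2\big\},\tag{18}$$
because the maximum is attained exactly when $y'=\Xi(\xi)$. At that point,
$$\nabla\pi(y')=2\nabla\Pi(\xi),\qquad\nabla^2\pi(y')=2\nabla^2\Pi(\xi)\big(\tfrac12I-\nabla^2\Pi(\xi)\big)^{-1}.$$
So $\pi$ and its first two derivatives are $O(\beta_0)$. Also, $\pi$ vanishes for $\|y'\|\ge\frac12$, where $\xi=2y'$.

The convex function $\sqrt{1+\|y'\|^2}$ has Hessian at least $(4/5)^{3/2}I$ on $\|y'\|\le\frac12$. Inserting $2\pi$ under the root changes its Hessian by $O(\beta_0)$ there and leaves it unchanged elsewhere. For small $\beta_0$, the set $\mathcal Y_\Pi$ is therefore the epigraph of a convex function.

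Minimizing first over $y''$ gives
$$\tfrac12\operatorname{dist}^2\big((\xi,0),\mathcal Y_\Pi\big)=\tfrac12+\tfrac14\|\xi\|^2+\min_{y'}\big\{\pi(y')+\tfrac14\|\xi-2y'\|^2\big\}.$$
By (18), the minimum equals $\Pi(\xi)$, and it is attained at $y'=\Xi(\xi)$. ∎
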